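# Positive multipliers for generic objectives in linear vector semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

With finitely many constraints, every point that is properly efficient in the sense of Kuhn and Tucker satisfies the Karush-Kuhn-Tucker condition with positive weights on all the objectives. We fix a continuous system of infinitely many linear inequalities in $\mathbb R^n$ and measure the set where this rule fails for almost all choices of $p\ge2$ linear objectives. If the active cones are closed, this set has zero $(p-2)$-dimensional Hausdorff measure, and it has dimension at most $p-4$ when the system is also semialgebraic. For such systems the rule is thus generically valid for two and for three objectives, respectively. Without closedness the exponents become $p-1$ and $p-2$. For $p<n$, each bound is attained unless it already forces the set to be empty. For $3\le p<n$ we construct a single Slater system for which, for almost all objectives, the rule fails on a set of Hausdorff dimension $p-2$.

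**Keywords:** Multiple objective programming; Linear vector semi-infinite optimization; Proper efficiency; KKT conditions; Genericity

## 1 Introduction

We consider the linear vector semi-infinite optimization (VSIO) problems

$$P(c):\ \text{"min"}\ \ f(x)=(c_1'x,\dots,c_p'x)\quad\text{s.t.}\quad a_t'x\ge b_t,\ t\in T.$$

The constraint system is fixed and has a non-empty feasible set $X\subset\mathbb R^n$, while $c=(c_1,\dots,c_p)\in\mathbb R^{np}$ is a parameter. The system is *continuous* if $T$ is a compact Hausdorff space and $t\mapsto(a_t,b_t)$ is continuous. It is *definable* if $\{(a_t,b_t):t\in T\}$ is definable in an o-minimal structure on the real field [6]. This covers semialgebraic data, and analytic data on a compact box. The *Slater constraint qualification* (SCQ) holds if some point satisfies every constraint strictly.

For vectors, $\leqq$ and $<$ are understood componentwise, and $y\le z$ means $y\leqq z$ and $y\ne z$. The *active cone* at $x\in X$ is

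$$A(x):=\operatorname{cone}\{a_t:\ a_t'x=b_t\},$$

and $A(x)^+:=\{d:u'd\ge0\ \ \forall u\in A(x)\}$ is its positive polar. A point $x\in X$ is *properly efficient in Kuhn-Tucker sense*, written $x\in X^{kt}_{pE}$, if no $d\in A(x)^+$ satisfies $f(d)\le0_p$. For continuous systems this is the notion used by Goberna, Guerra-Vazquez and Todorov [12, Section 6]. Indeed, at boundary points the two agree by [12, (8)], and at interior points both reduce to efficiency.

For finite $T$, the theorem of Kuhn and Tucker [16] says that each $x\in X^{kt}_{pE}$ satisfies

$$\sum_{i=1}^p\lambda_ic_i\in A(x)\quad\text{for some }\lambda>0_p, \tag{1}$$

that is, the Karush-Kuhn-Tucker (KKT) condition with positive weights. In [12, Theorem 28] this is extended to the points of a VSIO problem at which $A(x)$ is finitely generated. That assumption already fails for second-order cone constraints. We ask how much of it is needed when the objectives are typical. Thus we study the *defect set*

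$$\Gamma(c):=\{x\in X^{kt}_{pE}:\ (1)\text{ fails}\}.$$

For a continuous system satisfying SCQ, the active cones are closed and (1) characterizes the set $X_{pE}$ of properly efficient points in the sense of Geoffrion [11] (see [12, Section 3 and Theorem 23]). In that case $X_{pE}\subset X^{kt}_{pE}$ and $\Gamma(c)=X^{kt}_{pE}\setminus X_{pE}$.

Let $\mathcal H^s$ denote Hausdorff measure. We prove that the following bounds hold for almost all $c$.

| Active cones | Continuous systems | Definable systems |
|---|---|---|
| arbitrary | $\mathcal H^{p-1}(\Gamma(c))=0$; sharp for $2\le p<n$ | $\dim\Gamma(c)\le p-2$; sharp for $2\le p<n$ |
| closed | $\mathcal H^{p-2}(\Gamma(c))=0$ if $p\ge2$; sharp for $3\le p<n$ | $\dim\Gamma(c)\le p-4$; sharp for $4\le p<n$ |

Sets of negative dimension or of zero $\mathcal H^0$ measure are empty. "Sharp" means that some system reaches the indicated dimension on a non-empty open set of objectives. In the second row these systems satisfy SCQ. For $p\ge n$ the defect set is generically empty in the second row, and we do not examine the sharpness of the first. For $3\le p<n$ we also obtain a continuous Slater system whose defect set has dimension $p-2$ for *almost every* $c$.

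KKT conditions for convex and nonsmooth semi-infinite vector problems, including conditions with positive weights, have since been given in [13], [14], [15] and [19]. They require qualifications at the point under study, some of which involve the objectives. Genericity theorems for a single objective appear in [2], [7] and [17]. Borwein and Moors [3] proved that a fixed closed convex cone has a closed image under almost every linear map, and [5] extends this to closed convex sets. By Lemma 1 below, it follows that each *given* point with a closed active cone lies outside $\Gamma(c)$ for almost all $c$. Our question concerns uncountably many cones at once, and the answer is different. To our knowledge it has not been considered before.

Section 2 locates the defect set by means of the relative boundaries of the active cones. Sections 3 and 4 give the upper bounds for continuous and for definable systems. Section 5 shows that they are sharp, and Section 6 constructs the system that fails for almost all objectives.

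## 2 Relative boundaries of the active cones

For a convex set $C$, we write $\operatorname{rbd}C:=\operatorname{cl}C\setminus\operatorname{rint}C$. Hausdorff dimension is denoted by $\dim_H$, the cone of feasible directions at $x$ by $D(X;x)$, and the metric projection onto $X$ by $\pi$. We have $\operatorname{cl}A(x)\subset D(X;x)^+$ and $\pi^{-1}(x)=x-D(X;x)^+$, so that

$$\pi(x-u)=x\quad\text{for all }x\in X,\ u\in\operatorname{cl}A(x). \tag{2}$$

We put

$$\mathcal R:=\{(x,u):\ x\in X,\ u\in\operatorname{rbd}A(x)\}.$$

**Lemma 1** *Let $x\in\Gamma(c)$. Then $u:=\sum_i\lambda_ic_i\in\operatorname{rbd}A(x)$ for some $\lambda\ge0_p$. If $A(x)$ is closed, then some component of $\lambda$ is zero, $A(x)^+\cap\ker f\neq\{0_n\}$, and $A(x)$ is not finitely generated.*

**Proof:** Let $L:=A(x)^+$, so that $L^+=\operatorname{cl}A(x)$. The convex cone $f(L)$ meets $-\mathbb R^p_+$ only at the origin.

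Suppose that $f(L)$ is closed. Separating it strongly from $-\operatorname{conv}\{e_1,\dots,e_p\}$ gives $\lambda>0_p$ with $u\in L^+$. Since (1) fails, $u\in\operatorname{cl}A(x)\setminus A(x)\subset\operatorname{rbd}A(x)$. This case cannot occur when $A(x)$ is closed.

Suppose that $f(L)$ is not closed. Then $A(x)$ is not finitely generated and, by [18, Theorem 9.1], some $d\in L\cap\ker f$ satisfies $-d\notin L$. Separating $f(L)$ from the open negative orthant gives $\lambda\ge0_p$ with $u\in L^+$. The linear form defined by $d$ is nonnegative and not identically zero on $A(x)$, and it vanishes at $u$. Hence $u\in\operatorname{rbd}A(x)$. If $A(x)$ is closed, then $u\in A(x)$, and the failure of (1) excludes $\lambda>0_p$. $\square$

Caravenna and Daneri [4] proved that the conditional measures of Lebesgue measure on the faces of a convex function are equivalent to the Hausdorff measures of those faces. We use the following consequence. *If $g:\mathbb R^n\to\mathbb R$ is convex and differentiable, and a Borel set $Z$ satisfies $\mathcal H^{\dim F}(Z\cap F)=0$ for each non-empty level set $F$ of $\nabla g$, then $Z$ is Lebesgue null.*

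**Lemma 2** *For a continuous system, $Z:=\{x-u:(x,u)\in\mathcal R\}$ is Lebesgue null in $\mathbb R^n$.*

**Proof:** By Carathéodory's theorem, the graph of $A$ is the image of

$$\{(x,t^1,\dots,t^n,\mu)\in X\times T^n\times\mathbb R^n_+:\ \mu_j(a_{t^j}'x-b_{t^j})=0\ \ \forall j\}$$

under $(x,t,\mu)\mapsto(x,\sum_j\mu_ja_{t^j})$. So it is $\sigma$-compact. The graph of $\operatorname{cl}A$ is Borel, being the intersection of the sums of this set with $\{0_n\}\times\{u:\|u\|\le1/k\}$, $k\in\mathbb N$.

The sets $\{x\in X:\dim A(x)\ge m\}$ are also $\sigma$-compact, and so are the sets of pairs $(x,u)$ such that $u$ is the barycenter of $m+1$ affinely independent points of $A(x)$. Hence the graph of $\operatorname{rint}A$ is Borel. Therefore $\mathcal R$ is Borel and, by (2), so is $Z=\{z:(\pi(z),\pi(z)-z)\in\mathcal R\}$.

Now $\pi$ is the gradient of the convex function $g(z)=\sup_{x\in X}(z'x-\frac12\|x\|^2)$. The set $Z\cap\pi^{-1}(x)=x-\operatorname{rbd}A(x)$ is empty or has Hausdorff dimension less than $\dim A(x)\le\dim\pi^{-1}(x)$. The result of [4] applies. $\square$

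## 3 The defect set in continuous VSIO

For $1\le l\le p$, let

$$\Gamma_l(c):=\Big\{x\in X:\ c_1+\sum_{j=2}^l\lambda_jc_j\in\operatorname{rbd}A(x)\text{ for some }\lambda_2,\dots,\lambda_l\in\mathbb R\Big\}.$$

By Lemma 1, each point of $\Gamma(c)$ belongs to $\Gamma_p(c)$ after a permutation of the objectives. If its active cone is closed, then $p\ge2$ and the same holds with $\Gamma_{p-1}(c)$.

**Theorem 3** *For a continuous system and almost all $c\in\mathbb R^{np}$, the following statements hold:*

*(i) $\mathcal H^{p-1}(\Gamma(c))=0$.*

*(ii) If all the active cones are closed and $p\ge2$, then $\mathcal H^{p-2}(\Gamma(c))=0$.*

*(iii) If all the active cones are closed and either $p\le2$ or $p\ge n$, then $\Gamma(c)=\emptyset$.*

**Proof:** For (i) and (ii) it suffices to show that $\mathcal H^{l-1}(\Gamma_l(c))=0$ for almost all $c$. Define a locally Lipschitz map $\Phi:\mathbb R^n\times\mathbb R^{l-1}\times\mathbb R^{n(p-1)}\to\mathbb R^{np}$ by

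$$\Phi(z,\lambda_2,\dots,\lambda_l,c_2,\dots,c_p):=\Big(\pi(z)-z-\sum_{j=2}^l\lambda_jc_j,\ c_2,\dots,c_p\Big).$$

Its domain has dimension $np+l-1$, and $E:=Z\times\mathbb R^{l-1}\times\mathbb R^{n(p-1)}$ is null by Lemma 2. The coarea formula [9, Chapter 3], or the area formula if $l=1$, gives $\mathcal H^{l-1}(E\cap\Phi^{-1}(c))=0$ for almost all $c$. By (2), $\Gamma_l(c)$ is the image of $E\cap\Phi^{-1}(c)$ under the Lipschitz map $(z,\dots)\mapsto\pi(z)$.

For $p\le2$, statement (iii) follows from (i) and (ii). For $p\ge n$ we have $\ker f=\{0_n\}$ for almost all $c$, and Lemma 1 applies. $\square$

## 4 The defect set in definable VSIO

We use the basic properties of dimension in an o-minimal structure [6, Chapter 4]. Definable maps do not increase dimension. A definable family of $e$-dimensional sets over a base $W$ has total dimension $\dim W+e$. A definable subset of $\mathbb R^N$ with empty interior has dimension less than $N$, and so has its closure.

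The first step below is the dimension count used for scalar problems in [8].

**Theorem 4** *For a definable system, there is an open set of full measure in $\mathbb R^{np}$ on which the following statements hold:*

*(i) $\dim\Gamma(c)\le p-2$.*

*(ii) If all the active cones are closed, then $\dim\Gamma(c)\le p-4$.*

*(iii) If all the active cones are closed, and they are finitely generated outside a definable set $\Sigma\subset X$ of dimension $k$, then $\dim\Gamma(c)\le k-2$.*

**Proof:** The graph of $A$ is definable by Carathéodory's theorem. Hence so are $\mathcal R$ and $\mathcal G:=\{(c,x):x\in\Gamma(c)\}$. If $\dim\mathcal G\le np+e$, then the set of those $c$ for which $\Gamma(c)$ is non-empty and of dimension greater than $e$ has dimension less than $np$. So it suffices to bound $\dim\mathcal G$.

(i) Let $X_m:=\{x\in X:\dim A(x)=m\}$ be non-empty. By (2), the map $(x,u)\mapsto x-u$ is injective on the graph of $A$, so that $\dim X_m+m\le n$. The fibers of $\mathcal R$ over $X_m$ have dimension at most $m-1$. Hence $\dim\mathcal R\le n-1$.

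The set $W_l:=\{(c_1,\dots,c_l,x):x\in\Gamma_l(c)\}$ is a definable image of $\mathcal R\times\mathbb R^{l-1}\times\mathbb R^{n(l-1)}$. Thus

$$\dim W_l\le nl+l-2. \tag{3}$$

Taking $l=p$ gives $\dim\mathcal G\le np+p-2$.

(ii) We may assume $p\ge2$. Up to permutations of the objectives, $\mathcal G$ is covered by

$$\mathcal G_0:=\{(c,x)\in\mathcal G:\ (c_1,\dots,c_{p-1},x)\in W_{p-1}\}.$$

Let $(c,x)\in\mathcal G_0$, and take $d\ne0_n$ in $A(x)^+\cap\ker f$ by Lemma 1. Replacing $c_p$ by $c_p-\varepsilon d$, with $\varepsilon>0$, turns $f(d)$ into $-\varepsilon\|d\|^2e_p$, and so removes $x$ from $X^{kt}_{pE}$. Therefore the fibers of $\mathcal G_0\to W_{p-1}$ have empty interior in $\mathbb R^n$. By (3),

$$\dim\mathcal G_0\le n(p-1)+(p-3)+(n-1)=np+p-4.$$

(iii) Again we may assume $p\ge2$. Let

$$V:=\{(x,d,u):\ x\in\Sigma,\ d\in A(x)^+,\ \|d\|=1,\ u\in A(x),\ u'd=0\}.$$

For fixed $x$ and for $\theta>0$, the projection of $\theta d-u$ onto $A(x)^+$ is $\theta d$. So $(\theta,d,u)\mapsto\theta d-u$ is injective, and $\dim V\le k+n-1$.

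By Lemma 1, and up to a permutation, each $(c,x)\in\mathcal G$ is obtained by choosing $(x,d,u)\in V$, vectors $c_2,\dots,c_p\in d^\perp$ and scalars $\lambda_2,\dots,\lambda_{p-1}$, and putting $c_1=u-\sum_{j=2}^{p-1}\lambda_jc_j$. Hence

$$\dim\mathcal G\le(k+n-1)+(n-1)(p-1)+(p-2)=np+k-2.\qquad\square$$

So, for definable systems with closed active cones and generic objectives, finite generation can be dropped from [12, Theorem 28] when $p\le3$. For arbitrary $p$, it may be allowed to fail along a curve.

**Remark 5** For a definable system, $\Gamma(c)$ is empty on some non-empty open set of objectives. Indeed, $\bigcup_{x}\operatorname{rbd}A(x)$ has dimension at most $n-1$, so it misses some open ball. If all the $c_i$ lie in that ball, Lemma 1, with $\sum_i\lambda_i=1$, gives $\Gamma(c)=\emptyset$. Section 6 shows that this can fail without definability.

## 5 Sharpness of the bounds

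Write $\mathbb R^n=\mathbb R^r\times\mathbb R^{m+1}$ and $c_i=(v_i,s_i)$, where $m\ge1$ will be $p-2$ or $p-1$. Let $B$ be the closed unit ball of $\mathbb R^r$ and $S$ the unit sphere of $\mathbb R^{m+1}$. When $s_1,\dots,s_{m+1}$ is a basis, let $M_c$ be the linear map with $M_cs_i=v_i$ for $i\le m+1$, and put

$$S_c:=S\cap\operatorname{int}\operatorname{cone}\{s_1,\dots,s_{m+1}\}.$$

For $y\in S_c$, the vector $(M_cy,y)$ is a combination of $c_1,\dots,c_{m+1}$ with positive coefficients.

### 5.1 A map with large coincidence sets

The next construction combines greedy expansions in a non-integer base with Cantor sets of rapidly growing branching. Such sets are used in [1] to obtain fibers of full dimension. Here one map has to serve a whole family of Lipschitz graphs.

**Lemma 6** *Let $U\subset S$ be non-empty and open, and let $R>0$. There exist a compact set $C\subset U$ with $\mathcal H^m(C)=0$ and a continuous map $\gamma:C\to\mathbb R^r$ such that*

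$$\dim_H\{y\in C:\gamma(y)=g(y)\}=m$$

*for every $g:S\to\mathbb R^r$ whose supremum norm and Lipschitz constant are at most $R$.*

**Proof:** Using a bi-Lipschitz embedding of $[0,1]^m$ into $U$ and enlarging $R$, we may work on this cube, with maximum norms. It is the only cube of generation $0$.

Let $\ell_0=1$ and $\ell_k=\ell_{k-1}/(2^{r+1}k)$. Divide each cube of generation $k-1$ into a grid of cubes of side $\ell_k$, and keep those whose $m$ grid indices are all even. These $(2^rk)^m$ children belong to generation $k$. Label them with vectors of $\{-1,1\}^r$, using each label equally often. Distinct cubes of generation $k$ are at distance at least $\ell_k$.

Let $C$ be the limit set. It is null, because each step keeps a fraction $2^{-m}$ of the volume. For $y\in C$, let $\omega_k(y)$ be the label of the cube of generation $k$ containing $y$. Put

$$\gamma(y):=\sum_{k\ge1}\alpha_k\omega_k(y),\qquad\alpha_k:=2R(3/4)^{k-1}.$$

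This map is continuous.

Given $g$, we select cubes so that

$$\Big\|g-\sum_{j\le k}\alpha_j\omega_j\Big\|\le2\alpha_{k+1}\quad\text{on each selected cube of generation }k. \tag{4}$$

This holds for $k=0$. In a selected cube of generation $k$, fix a point. Let $\omega\in\{-1,1\}^r$ be a sign vector of the difference in (4) at that point, and select all the children labelled $\omega$. After subtracting $\alpha_{k+1}\omega$, the difference has norm at most $\alpha_{k+1}$ at the fixed point. On the whole cube its norm is at most $\alpha_{k+1}+R\ell_k\le\frac32\alpha_{k+1}=2\alpha_{k+2}$. So (4) persists, and $\gamma=g$ on the limit set $Y$ of the selected cubes.

The natural probability measure on $Y$ gives mass $2^{(r+m)k}\ell_k^m$ to each selected cube of generation $k$. A set of diameter $\rho\in[\ell_{k+1},\ell_k[$ meets at most one of them. For $0<\varepsilon<m$, its mass is therefore at most

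$$2^{(r+m)k}\big(2^{r+1}(k+1)\big)^m\ell_k^{\varepsilon}\ \rho^{m-\varepsilon}.$$

The coefficient of $\rho^{m-\varepsilon}$ is bounded in $k$, since $\ell_k\le1/k!$. The mass distribution principle [10, Chapter 4] gives $\dim_HY=m$. $\square$

### 5.2 Systems satisfying the Slater condition

In this subsection $3\le p<n$, $m=p-2$ and $r=n-p+1\ge2$. We call $c$ *regular* if $s_1,\dots,s_{p-1}$ is a basis and $\tau_c:=v_p-M_cs_p\ne0_r$. The regular parameters form an open set of full measure, on which $M_c$ and $\tau_c$ are smooth.

**Lemma 7** *Let $c$ be regular, let $y\in S_c$, and let $\widetilde B:=M_cy+\nu+B$, where $\nu$ is a unit vector orthogonal to $\tau_c$. If $x\in X$ satisfies*

$$(\widetilde B\cap O)\times\{y\}\subset A(x)\subset\operatorname{cone}(\widetilde B\times\{y\}) \tag{5}$$

*for some neighborhood $O$ of $M_cy$, then $x\in\Gamma(c)$.*

**Proof:** We omit the subscript $c$. For $\lambda>0_p$ and $s:=\sum_i\lambda_is_i$, we have $\sum_i\lambda_ic_i=(Ms+\lambda_p\tau,s)$, which is not zero. If this vector were in $A(x)$, we would have $s=\theta y$ with $\theta>0$, and $My+(\lambda_p/\theta)\tau\in\widetilde B$. But the line $My+\mathbb R\tau$ meets $\widetilde B$ only at $My$. So (1) fails.

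Now let $d=(d^1,d^2)\in A(x)^+$ satisfy $f(d)\leqq0_p$. The vector $(My,y)\in A(x)$ is a positive combination of $c_1,\dots,c_{p-1}$. Hence $c_i'd=0$ for $i<p$, and $(My,y)'d=0$. By (5), the affine function $v\mapsto(v,y)'d$ has a local minimum on $\widetilde B$ at $My$. So $d^1$ is a multiple of $\nu$, and $\tau'd^1=0$.

Since $c_p-(\tau,0)\in\operatorname{span}\{c_1,\dots,c_{p-1}\}$, also $c_p'd=0$. Thus $f(d)=0_p$, which proves $x\in X^{kt}_{pE}$. $\square$

**Proposition 8** *(i) If $4\le p<n$, the continuous semialgebraic system*

$$(v,y)'x\ge-1,\quad(v,y)\in B\times S, \tag{6}$$

*satisfies SCQ, and $\dim\Gamma(c)\ge p-4$ on a non-empty open set of objectives.*

*(ii) If $3\le p<n$, some continuous system with $C^\infty$ coefficient functions satisfies SCQ and has $\dim_H\Gamma(c)\ge p-2$ on a non-empty open set of objectives.*

**Proof:** (i) The origin is a Slater point. For $y\in S$, the point $(0_r,-y)$ is feasible and has active cone $\operatorname{cone}(B\times\{y\})$. By Lemma 7 with $\nu=-M_cy$, it belongs to $\Gamma(c)$ whenever $c$ is regular and

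$$y\in S_c,\qquad\|M_cy\|^2=1,\qquad\tau_c'M_cy=0. \tag{7}$$

Take a basis $s_1,\dots,s_{p-1}$ with sum $e_1$, the map $My:=(y_1+y_2,y_3,0,\dots,0)$ and $\tau:=e_2$. Put $c_i^0:=(Ms_i,s_i)$ for $i<p$, and $c_p^0:=(\tau,0)$. Then $y=e_1$ solves (7) for $c^0$. At that point, the two equations have the surjective differential $d\mapsto(2d_2,d_3)$ on the tangent space to $S$. By the implicit function theorem, the solutions of (7) contain a non-empty $(p-4)$-dimensional manifold for every $c$ near $c^0$.

(ii) Fix a regular $c^0$, and apply Lemma 6 with $U=S_{c^0}$ and $R=\|M_{c^0}\|+2$. Every $c$ near $c^0$ is regular and satisfies $C\subset S_c$ and $\|M_c\|+1\le R$.

Let $h\ge0$ be a $C^\infty$ function on $\mathbb R^n$ whose zero set is the compact set $\{(v,y):y\in C,\ v\in\gamma(y)+B\}$. For $\rho>1+\max\|\gamma\|$, consider

$$(v,y)'x\ge-1-h(v,y),\quad(v,y)\in\rho B\times S. \tag{8}$$

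The origin is a Slater point. For $y\in C$, the slack of $(0_r,-y)$ at the index $(v,\tilde y)$ is $1-\tilde y'y+h(v,\tilde y)$. So this point is feasible, with active cone $\operatorname{cone}((\gamma(y)+B)\times\{y\})$.

Fix a unit vector $\nu\perp\tau_c$. By Lemma 7, $(0_r,-y)\in\Gamma(c)$ whenever $\gamma(y)=M_cy+\nu$. By Lemma 6, these $y$ form a set of dimension $p-2$. $\square$

System (6) is the robust counterpart, in the sense of [12, Section 4.1], of a single inequality whose coefficients range over a product of two Euclidean balls. The next example is its smallest case.

**Example 9** Let $X=\{x\in\mathbb R^5:\|(x_1,x_2)\|+\|(x_3,x_4,x_5)\|\le1\}$ be represented by (6), and take

$$c_1=(2,0,1,1,0),\quad c_2=(1,1,1,0,1),\quad c_3=(0,-1,1,-1,-1),\quad c_4=(0,1,0,0,0).$$

Here $M_c$ and $\tau_c$ are those in the proof of Proposition 8(i), and $e_1\in S_c$. So $(0,0,-1,0,0)\in X^{kt}_{pE}\setminus X_{pE}$, and such a point exists after every sufficiently small perturbation of the four objectives.

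### 5.3 Systems with non-closed active cones

**Proposition 10** *Let $2\le p<n$. Some continuous semialgebraic system has $\dim\Gamma(c)\ge p-2$ on a non-empty open set of objectives. Some continuous system with $C^\infty$ coefficient functions has $\dim_H\Gamma(c)\ge p-1$ on a non-empty open set of objectives.*

**Proof:** Now take $m=p-1$ and $r=n-p$. Let $s_1,\dots,s_p$ be a basis and $y\in S_c$. Suppose that $A(x)=\operatorname{cone}((\operatorname{int}\widetilde B)\times\{y\})$, where $\widetilde B$ is a ball with $M_cy$ on its boundary.

The positive combination $(M_cy,y)$ of $c_1,\dots,c_p$ lies in $\operatorname{cl}A(x)$, so $x\in X^{kt}_{pE}$. Every positive combination has the form $(M_cs,s)$ with $s\neq0$, and none of these lies in $A(x)$. So $x\in\Gamma(c)$.

Choose $c^0$ with $e_1\in S_{c^0}$ and $M_{c^0}y=(y_1+y_2,0,\dots,0)$. For the first system, multiply each inequality of (6) by $1-\|v\|^2$. The observation above applies at $(0_r,-y)$ whenever $y\in S_c$ and $\|M_cy\|=1$. For $c$ near $c^0$, these $y$ contain a non-empty $(p-2)$-dimensional manifold, by the implicit function theorem at $e_1$.

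For the second system, construct (8) from $c^0$ with the present $m$ and $r$. Multiply each inequality by the value of a nonnegative $C^\infty$ function with zero set $\{(v,y):y\in C,\ \|v-\gamma(y)\|=1\}$. For $c$ near $c^0$, the observation applies at $(0_r,-y)$ whenever $\gamma(y)=M_cy+e_1$. Lemma 6 completes the proof. $\square$

**Corollary 11** *Fix $n$ and $p$. The equality $X^{kt}_{pE}=X_{pE}$ holds for almost all $c$*

*(i) for every continuous Slater system in $\mathbb R^n$ if and only if $p\le2$ or $p\ge n$;*

*(ii) for every continuous semialgebraic Slater system in $\mathbb R^n$ if and only if $p\le3$ or $p\ge n$.*

**Proof:** Apply Theorems 3(iii) and 4(ii) and Proposition 8. $\square$

## 6 Failure for almost all objectives

We return to the setting of Subsection 5.2. The next lemma provides linear forms that cut prescribed balls out of the slices $\mathbb R^r\times\{y\}$ without touching the balls constructed earlier.

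**Lemma 12** *Let $C\subset C^*\subset S$ be non-empty compact sets, let $\gamma:C^*\to\mathbb R^r$ be continuous, and put $W:=\{(v,y):y\in C^*,\ v\in\gamma(y)+B\}$. There is a countable set $Q\subset(\mathbb R^r\setminus\{0_r\})\times\mathbb R^{m+1}$ such that:*

*(a) $q'u<1$ for all $q\in Q$ and $u\in W$.*

*(b) If $y\in C$ and $v\notin\gamma(y)+B$, then $q'(v,y)>1$ for some $q\in Q$.*

*(c) Each point of $\mathbb R^r\times(S\setminus C)$ has a neighborhood in $\mathbb R^r\times S$ on which all but finitely many $q\in Q$ satisfy $q'u<1$.*

**Proof:** The pairs in (b) form the union of the compact sets

$$E_j:=\{(v,y):\ y\in C,\ 1+1/j\le\|v-\gamma(y)\|\le1+j\},\quad j\in\mathbb N.$$

Given $(v_0,y_0)\in E_j$, choose $a\ne0_r$ and $\beta$ with $a'v<\beta<a'v_0$ for all $v\in\gamma(y_0)+B$. For $\eta>0$, let $q:=(\eta a,(1-\eta\beta)y_0)$. Then

$$q'(v,y)=y_0'y+\eta\,(a'v-\beta y_0'y),$$

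and $q'(v_0,y_0)>1$. Since $W$ is compact, there is $\delta\in\,]0,1/j[$ such that the last bracket is negative on $W$ whenever $\|y-y_0\|<\delta$. If $\|y-y_0\|\ge\delta$, then $y_0'y\le1-\delta^2/2$. So, for small $\eta$, the vector $q$ satisfies (a) and

$$q'(v,y)<1\quad\text{whenever }\|v\|\le j,\ y\in S,\ \operatorname{dist}(y,C)\ge1/j. \tag{9}$$

Cover each $E_j$ by finitely many of the open sets $\{u:q'u>1\}$, and let $Q$ collect the corresponding vectors. Then (a) and (b) hold, and (c) follows from (9). $\square$

**Theorem 13** *Let $3\le p<n$. There is a continuous system in $\mathbb R^n$, with Lipschitz coefficient functions on the unit sphere, which satisfies SCQ, has a compact feasible set, and has $\dim_H\Gamma(c)\ge p-2$ on an open set of full measure. Consequently,*

$$\dim_H\big(X^{kt}_{pE}\setminus X_{pE}\big)=p-2\quad\text{for almost all }c.$$

**Proof:** *Step 1: the balls.* Let $\mathbb P$ be the standard Gaussian measure on $\mathbb R^{np}$. For regular $c$, let $y_c\in S_c$ be the normalization of $s_1+\dots+s_{p-1}$. We construct pairwise disjoint compact null sets $C_k\subset S$, a map $\gamma$ that is continuous on each $C_k$, countable sets $Q_k$, and open sets $U_k\subset\mathbb R^{np}$.

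Suppose that these are given for the indices less than $k$. Let

$$\Omega_k:=\Big\{(v,y)\in\mathbb R^r\times S:\ y\notin\bigcup_{j<k}C_j,\ \ q'(v,y)\ne1\ \ \forall q\in\bigcup_{j<k}Q_j\Big\}.$$

By Lemma 12(c), $\Omega_k$ is open in $\mathbb R^r\times S$. It has full measure there, because each equation $q'(v,y)=1$ defines a hyperplane in every slice.

For $\delta>0$, let $U_{k,\delta}$ consist of the regular $c$ such that $\|M_c\|+1<1/\delta$ and

$$y\in S_c\ \text{ and }\ (M_cy,y)\in\Omega_k\qquad\text{for all }y\in S\text{ with }\|y-y_c\|\le\delta.$$

This set is open, by compactness of $S$. As $\delta\downarrow0$, it increases to the set of regular $c$ with $(M_cy_c,y_c)\in\Omega_k$. The latter set has full measure, since $(M_cy_c,y_c)$ is a positive multiple of $c_1+\dots+c_{p-1}$. Choose $\delta_k$ so that $U_k:=U_{k,\delta_k}$ satisfies $\mathbb P(U_k)>1-1/k$.

The set $S\setminus\bigcup_{j<k}C_j$ is open and dense. So it contains finitely many disjoint non-empty open sets such that every ball of radius $\delta_k$ in $S$ contains one of them. Apply Lemma 6 in each of these sets, with $R=1/\delta_k$. Let $C_k$ be the union of the resulting compact sets, and define $\gamma$ on $C_k$ by the resulting maps. Let $Q_k$ be given by Lemma 12 for $C=C_k$ and $C^*=\bigcup_{j\le k}C_j$.

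The set $\bigcup_kU_k$ is open and has full measure.

*Step 2: the system.* Let $Q:=\bigcup_kQ_k$, and choose $\varepsilon_q>0$ with $\sum_{q\in Q}\varepsilon_q(1+\|q\|)<\infty$. For $u=(v,s)\in\mathbb R^n$, put

$$\sigma(u):=\|s\|+\sum_{q\in Q}\varepsilon_q\max\{\|s\|,\,q'u\}. \tag{10}$$

This function is sublinear and Lipschitz. It is positive when $s\ne0$. Given $v\ne0_r$, take $y\in C_1$ and $\theta>1/\|v\|$. Some $q\in Q_1$ satisfies $q'(\gamma(y)+\theta v,y)>1>q'(\gamma(y),y)$, and so $\sigma(v,0)>0$ too. Therefore the system

$$t'x\ge-\sigma(t),\quad t\in\mathbb R^n,\ \|t\|=1,$$

has the origin as a Slater point. Its feasible set $X=-\partial\sigma(0_n)$ is compact, and

$$A(x)=\{u:\sigma(u)+u'x=0\}=\{u:-x\in\partial\sigma(u)\},\quad x\in X. \tag{11}$$

*Step 3: points of the defect set.* Fix $c\in U_k$ and a unit vector $\nu\perp\tau_c$. By construction,

$$Y:=\{y\in C_k:\ \|y-y_c\|\le\delta_k,\ \gamma(y)=M_cy+\nu\}\subset S_c$$

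has Hausdorff dimension $p-2$. Let $y\in Y$ and $\widetilde B:=\gamma(y)+B$. Take an open ball $O$ centered at $M_cy$ with $O\times\{y\}\subset\Omega_k$.

If $q\in Q_j$ and $j<k$, then $q'(v,y)-1$ has constant sign for $v\in O$. If $j\ge k$, it is negative on $\widetilde B$ by Lemma 12(a). Hence $\sigma(\cdot,y)$ is affine on $\widetilde B\cap O$.

Choose $v_0\in\operatorname{int}(\widetilde B\cap O)$ and $x(y)\in-\partial\sigma(v_0,y)\subset X$. The function $v\mapsto\sigma(v,y)+(v,y)'x(y)$ is affine and nonnegative on $\widetilde B\cap O$, and it vanishes at $v_0$. So it vanishes on $\widetilde B\cap O$. This is the first inclusion in (5).

By (11), $\sigma$ is affine on the convex cone $A(x(y))$. So is every summand in (10), since they are all convex. Let $(v,s)\in A(x(y))$. The first summand gives $\|s+y\|=\|s\|+1$, that is, $s\in\mathbb R_+y$.

Suppose that $(v,y)\in A(x(y))$ and $v\notin\widetilde B$. By Lemma 12, for some $q\in Q_k$ the function $\max\{1,q'(\cdot,y)\}$ equals $1$ near $v_0$ and exceeds $1$ at $v$. It is then not affine on $[v_0,v]$, a contradiction. Finally, if $(v,0)\in A(x(y))$, then $v_0+\mathbb R_+v\subset\widetilde B$, and so $v=0_r$.

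This proves the second inclusion in (5). By Lemma 7, $x(y)\in\Gamma(c)$.

*Step 4: the dimension.* Put $u(y):=(M_cy,y)\in A(x(y))$. The function $(v,s)\mapsto\|s\|$ has gradient $(0_r,y)$ at $u(y)$. So, by (11), $-x(y)-(0_r,y)$ is a subgradient at $u(y)$ of the convex function $\sigma-\|s\|$. For $y,\tilde y\in Y$, monotonicity of the subdifferential gives

$$\|y-\tilde y\|^2\le\big(x(\tilde y)-x(y)\big)'\big(u(y)-u(\tilde y)\big)\le(1+\|M_c\|)\,\|x(y)-x(\tilde y)\|\,\|y-\tilde y\|.$$

Thus $x(y)\mapsto y$ is a well-defined Lipschitz map from a subset of $\Gamma(c)$ onto $Y$, and $\dim_H\Gamma(c)\ge p-2$. The reverse inequality holds for almost all $c$ by Theorem 3(ii). $\square$

## References

[1] Balka, R., Darji, U.B., & Elekes, M. (2016). Hausdorff and packing dimension of fibers and graphs of prevalent continuous maps. *Adv. Math.*, 293, 221-274.

[2] Bolte, J., Daniilidis, A., & Lewis, A.S. (2011). Generic optimality conditions for semialgebraic convex programs. *Math. Oper. Res.*, 36, 55-70.

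[3] Borwein, J.M., & Moors, W.B. (2010). Stability of closedness of convex cones under linear mappings II. *J. Nonlinear Anal. Optim.*, 1, 1-7.

[4] Caravenna, L., & Daneri, S. (2010). The disintegration of the Lebesgue measure on the faces of a convex function. *J. Funct. Anal.*, 258, 3604-3661.

[5] Dinh, S.T., & Pham, T.S. (2020). Stability of closedness of closed convex sets under linear mappings. arXiv:2001.07896.

[6] van den Dries, L. (1998). *Tame topology and o-minimal structures*. Cambridge: Cambridge University Press.

[7] Drusvyatskiy, D., & Lewis, A.S. (2011). Generic nondegeneracy in convex optimization. *Proc. Amer. Math. Soc.*, 139, 2519-2527.

[8] Drusvyatskiy, D., & Lewis, A.S. (2013). Semi-algebraic functions have small subdifferentials. *Math. Program.*, 140, 5-29.

[9] Evans, L.C., & Gariepy, R.F. (1992). *Measure theory and fine properties of functions*. Boca Raton: CRC Press.

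[10] Falconer, K. (2003). *Fractal geometry* (2nd ed.). Chichester: Wiley.

[11] Geoffrion, A. (1968). Proper efficiency and the theory of vector maximization. *J. Math. Anal. Appl.*, 22, 618-630.

[12] Goberna, M.A., Guerra-Vazquez, F., & Todorov, M.I. (2013). Constraint qualifications in linear vector semi-infinite optimization. *Eur. J. Oper. Res.*, 227, 12-21. Numbering refers to the version of July 16, 2012.

[13] Goberna, M.A., Guerra-Vazquez, F., & Todorov, M.I. (2016). Constraint qualifications in convex vector semi-infinite optimization. *Eur. J. Oper. Res.*, 249, 32-40.

[14] Goberna, M.A., & Kanzi, N. (2017). Optimality conditions in convex multiobjective SIP. *Math. Program.*, 164, 167-191.

[15] Kanzi, N. (2015). On strong KKT optimality conditions for multiobjective semi-infinite programming problems with Lipschitzian data. *Optim. Lett.*, 9, 1121-1129.

[16] Kuhn, H.W., & Tucker, A.W. (1951). Nonlinear programming. In J. Neyman (Ed.), *Proceedings of the second Berkeley symposium on mathematical statistics and probability* (pp. 481-492). Berkeley: University of California Press.

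[17] Pataki, G., & Tunçel, L. (2001). On the generic properties of convex optimization problems in conic form. *Math. Program.*, 89, 449-457.

[18] Rockafellar, R.T. (1970). *Convex analysis*. Princeton: Princeton University Press.

[19] Tung, L.T. (2018). Strong Karush-Kuhn-Tucker optimality conditions for multiobjective semi-infinite programming via tangential subdifferential. *RAIRO Oper. Res.*, 52, 1019-1041.
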